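# Speed Limits for Per-Example Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless training attains the thermodynamic speed limit only along a straight path in weight space. We ask how close one can get by choosing the loss, the example weights, the batches and the learning rate. We study regression with a fixed kernel and allow every protocol in which no example pushes its own output away from its label. With $n$ examples, the best such protocol misses the limit by a factor whose supremum over problems is exactly $n$.

We then consider regular translation-invariant kernels on a torus with eigenvalues $k^{-\alpha}$, $\alpha>1$, grid inputs, and Gaussian initial residues with spectrum $k^{-\delta}$. For $\delta$ near $1+\alpha$, the best factor has order $\min\{\log n,\,1/|\delta-1-\alpha|\}$, with probability tending to one as this quantity grows. Randomly initialized, infinitely wide ReLU networks on the two-dimensional torus, with smooth labels, have exactly $\delta=1+\alpha$. The squared loss with a learning-rate schedule matches both lower bounds.

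## 1 Introduction

A system with a given entropy budget needs a minimal time to move from one state to another [2, 3]. This speed limit can be attained when arbitrary forces may be applied. When the forces are restricted, the fastest available process may be much slower.

Seroussi, Alemi, Helias and Ringel [1] brought the speed limit $T\ge T_{\rm SL}$ to deep learning. In the Neural Tangent Kernel (NTK) regime [4], they took eigenvalues $\lambda_k=k^{-\alpha}$ and squared residue components $\Delta_k^2=k^{-\delta}$. For $1-\alpha<\delta<1$, they found that gradient flow on the Mean Square Error (MSE) is within a constant factor of the limit. For $\delta<1+\alpha$, they found that the length of its path scales like the straight distance. They also noted that no surrogate loss can help once the limit is saturated. This leaves open whether a better loss can close the gap when there is one.

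Okanohara [5] interprets curricula as a way to reduce entropy production, and points out in [6] that a given optimizer need not produce the geodesic. The closest lower bound we know is due to Gupta, Balakrishnan and Ramdas [7]. They construct a quadratic in dimension $n$, with condition number $\kappa$, on which gradient flow travels at least $\min\{0.7\sqrt n,\,0.45\sqrt{\log\kappa}\}$ times the straight distance. That bound concerns one flow. Every positive definite quadratic is the MSE of a set of orthogonal examples, and reweighting those examples makes the path straight. Güntürk and Thao [8] treat all orderings of relaxed projections, but bound the length from above.

We prove lower bounds that hold for all per-example losses, curricula and learning rates at once, even if these are chosen with full knowledge of the solution. Throughout, the kernel is fixed, and there is no injected noise, momentum, weight decay or preconditioning. We obtain the following.

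- For regular translation-invariant kernels on a torus, the path length is bounded below by a sum over spatial scales (Theorem 1). The straight distance combines the scales in quadrature.
- The supremum, over problems with $n$ examples, of the best attainable inefficiency is exactly $n$ (Theorem 2). This extends the $\sqrt n$ length bound of [7] from one flow to all protocols, with the sharp constant.
- For the kernels of Theorem 1, grid inputs and Gaussian residues with $\delta$ near $1+\alpha$, the best inefficiency has order $\min\{\log n,\,1/|\delta-1-\alpha|\}$, with high probability when this quantity is large (Theorem 3). The ReLU NTK on the two-dimensional torus is an instance (Corollary 4).
- The two exponents do not decide the matter. For the ReLU NTK on a torus grid, there is a residue with $\delta=1+\alpha$ on which a fixed weighted $L_1$ loss attains the limit exactly (Proposition 5).

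## 2 Speed limits of per-example learning

Let $\theta$ be the displacement of the weights from initialization, and let $f_\theta(x)=\langle\theta,\phi(x)\rangle$ be the change in the output. Let $y(x)$ be the initial residue, that is, the label minus the initial output. For inputs $x_1,\dots,x_n$, write $y_\mu=y(x_\mu)$ and $r_\mu=f_\theta(x_\mu)-y_\mu$. We assume that the Gram matrix $G_{\mu\nu}=\langle\phi(x_\mu),\phi(x_\nu)\rangle$ is invertible. The interpolant of least norm is denoted by $\theta_\star$ and assumed nonzero.

A vector $v$ is *admissible* at $\theta$ if

$$
\boxed{\,v=-\sum_\mu g_\mu\,\phi(x_\mu),\qquad g_\mu r_\mu\ge0\ \text{ for all }\mu.\,}\tag{1}
$$

A *protocol* starts at $\theta=0$ and has one of two forms. It may be a *flow*: an absolutely continuous path whose velocity is admissible at almost every time. It may also be a finite sequence of straight steps of any size, each admissible at its starting point.

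This covers every loss that is a sum of terms, one per example, each nonincreasing for $r_\mu<0$ and nondecreasing for $r_\mu>0$. The terms may be nonconvex, may differ between examples and may change with time. Example weights, minibatches and learning rates only multiply $g_\mu$ by nonnegative numbers.

### 2.1 Entropy production and path length

At zero temperature, the entropy production of [1] is $\Sigma=\int_0^T|\dot\theta|^2dt$, and $T_{\rm SL}=|\theta(T)|^2/\Sigma$. For a sequence of steps we use the same integral along the polygon. Write $l_\gamma$ for the path length and $l_{\rm geo}=|\theta(T)|$. The Cauchy–Schwarz inequality gives

$$
T/T_{\rm SL}\ge(l_\gamma/l_{\rm geo})^2.\tag{2}
$$

Equality holds at constant speed, which a learning-rate schedule can arrange.

The *error* of a protocol is the final value of $(n^{-1}\sum_\mu r_\mu^2)^{1/2}$. Protocols stay in the span of the features, so their endpoints tend to $\theta_\star$ as the error tends to zero. The best attainable inefficiency is therefore

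$$
\boxed{\,\mathcal I_\star=\frac{l_\star^2}{|\theta_\star|^2},\qquad l_\star=\lim_{\varepsilon\downarrow0}\ \inf\{l_\gamma:\text{error}\le\varepsilon\}.\,}\tag{3}
$$

The MSE flow gives an upper bound, as in [7]. Split its eigenmodes into groups whose eigenvalues lie in intervals $[\lambda,\varrho\lambda]$. Let $\theta_\star^{(j)}$ be the component of $\theta_\star$ in group $j$. That group moves at speed at most $\varrho\lambda e^{-\lambda t}|\theta_\star^{(j)}|$, so

$$
l_\star\le\varrho\sum_j|\theta_\star^{(j)}|.\tag{4}
$$

Taking $\varrho=1$ or $\varrho=2$ and applying Cauchy–Schwarz gives

$$
\mathcal I_\star\le\min\{n,\ 4(1+\log_2\kappa)\},\tag{5}
$$

where $\kappa$ is the condition number of $G$.

### 2.2 Speed limits from the sign of the residue

Let the inputs lie on $\mathbb T^D=\mathbb R^D/\mathbb Z^D$, with $\langle\phi(x),\phi(x')\rangle=K(x-x')$. Write $|x|$ for the distance to the origin, and $\langle\xi\rangle=1+|\xi|$ for $\xi\in\mathbb Z^D$. We call $K$ *regular of order* $s>D/2$ if it is continuous and satisfies two conditions:

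- **(K1)** $\hat K(\xi)\asymp\langle\xi\rangle^{-2s}$.
- **(K2)** $K$ is smooth away from $0$, and $|\nabla^qK(x)|\le C_q|x|^{2s-D-q}$ for all integers $q>2s$.

Fix an integer $M>2s+1$, and let $\mathcal P$ be the polynomials of degree less than $M$. Let $\mathcal D_j$ be the closed dyadic cubes of side $\ell=2^{-j}$, for $j\ge2$. The volume of a cube $I$ is $|I|$. For an integer $p\ge1$ and $I\in\mathcal D_j$, define

$$
\beta_I(f)=\ell^{-s}\min_{P\in\mathcal P}\max_I|f-P|,\qquad
b_I(y)=\ell^{-s}\inf_{P\in\mathcal P}\ \max_{J\in\mathcal D_{j+p},\,J\subset I}\ \min_J|y-P|.
$$

The seminorms $\beta_I$ are versions of the flatness numbers of Dorronsoro and Jones [9, 10]. The number $b_I(y)$ is large when every polynomial stays far from $y$ throughout some subcube.

**Theorem 1.** *Let $K$ be regular. There is $c=c(K,M,p)>0$ with the following property. For any distinct inputs, any continuous $y$, and any protocol with final output $f$,*

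$$
\boxed{\,l_\gamma\ \ge\ c\sum_{j\ge2}\ \sum_{I\in\mathcal D_j}|I|\,\min\{\beta_I(f),\,b_I(y)\}.\,}\tag{6}
$$

The proof is in Appendix A.

#### 2.2.1 Implication for the choice of loss and curriculum

MSE training is known to fit coarse scales before fine ones [11]. Theorem 1 shows that no protocol avoids the resulting cost in length. Until the shape of $y$ on a cube has been learned, the residue has a constant sign on one of its subcubes. The coefficients $g_\mu$ cannot oscillate there, so they have little effect on finer scales.

Suppose that $m$ scales each contribute one unit to (6) and one unit to $l_{\rm geo}^2$. Then the path has length at least of order $m$, although its endpoint is at distance $\sqrt m$.

## 3 Case studies

We apply the sign condition to two problems. They show that both terms of (5) are sharp.

### 3.1 Polynomial regression on clustered inputs

Take $\phi(x)=(1,x,\dots,x^{n-1})$, with labels generated by $\theta_\star=(1,\dots,1)$.

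**Theorem 2.** *Let $0<\eta<1/2$, and take any $n$ distinct real inputs with $|x_\mu|\le\eta/(5n^2)$. Every protocol that ends with all coordinates of $\theta$ at least $1-\eta$ has $l_\gamma\ge(1-2\eta)n$. Consequently, over all problems with $n$ examples and an invertible Gram matrix,*

$$
\boxed{\,\sup\mathcal I_\star=n.\,}\tag{7}
$$

The speed limit refers to the diagonal of the unit cube. A protocol must instead learn the coefficients in order of degree, and pay for $n$ edges. The proof, in Appendix B, uses sign counting of the kind familiar from total positivity [12].

### 3.2 NTK dynamics with power-law spectra

Let $K$ be regular, and put $\alpha=2s/D>1$. The inputs form the uniform grid with $N=2^m$ points per axis, so $n=N^D$. Let $y$ be the sum of a fixed smooth function $\bar y$ and a centered stationary Gaussian field whose covariance $\Gamma$ satisfies

$$
c_0\langle\xi\rangle^{-D\delta}\le\hat\Gamma(\xi)\le C_0\langle\xi\rangle^{-D\delta}.\tag{8}
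$$

Order the grid frequencies by size. Then $G/n$ has eigenvalues $\lambda_k\asymp k^{-\alpha}$, and the corresponding components of $y$ satisfy $\mathbb E|\Delta_k|^2\asymp k^{-\delta}$. These are the scaling assumptions of [1].

The $j$-th octave of modes carries a part of $\theta_\star$ of typical norm $2^{j(1+\alpha-\delta)/2}$. For fixed $\delta\ne1+\alpha$ these norms form a geometric sequence, so the sum in (4) is comparable to $|\theta_\star|$. Near $\delta=1+\alpha$, many octaves contribute equally.

**Theorem 3.** *In this setting there are positive constants $\delta_0,c,C$, depending only on $K,\bar y,c_0,C_0$, such that the following hold.*

*(a) Let $|\delta-1-\alpha|\le\delta_0$ and $\Lambda=\min\{\log n,\ 1/|\delta-1-\alpha|\}$. With probability at least $1-Ce^{-c\Lambda}$,*

$$
\boxed{\,c\Lambda\le\mathcal I_\star\le C\Lambda.\,}\tag{9}
$$

*(b) Let $\delta=1+\alpha$ and $\zeta>0$, and allow $c,C$ to depend on $\zeta$. With probability at least $1-Cn^{-c}$, we have $|\theta_\star|^2\le C\log n$, while every protocol with error at most $n^{-\zeta}$ has $l_\gamma\ge c\log n$. On this event, every flow with that error has $T/T_{\rm SL}\ge c\log n$.*

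The proof is in Appendix C. The ratio $l_\gamma/l_{\rm geo}$, which [1] finds to be bounded for fixed $\delta<1+\alpha$, must thus diverge at the edge of that range under every protocol that fits the data. No protocol improves on MSE at constant speed by more than a constant factor. Since $\kappa\asymp n^\alpha$, the $\log\kappa$ term of (5) is also sharp up to a constant.

**ReLU networks.** The critical exponent occurs without any tuning of the labels. Present $x\in\mathbb T^D$ to a network as the unit vector

$$
(2D)^{-1/2}\big(\cos2\pi x_1,\ \sin2\pi x_1,\ \dots,\ \cos2\pi x_D,\ \sin2\pi x_D,\ \sqrt D\big).\tag{10}
$$

The last coordinate acts as a bias. Consider the infinite-width NTK model of a fully connected ReLU network of fixed depth $L\ge2$. Appendix D shows that its kernel is regular with $\alpha=1+1/D$, and that its random initial output satisfies (8) with $\delta=1+3/D$. For $D=2$, this is exactly $\delta=1+\alpha$.

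**Corollary 4.** *Take this model with $D=2$, grid inputs, and any fixed smooth label function. With probability at least $1-Cn^{-c}$ over the initialization, $\mathcal I_\star\asymp\log n$.*

**Role of the phases.** The Gaussian assumption spreads the residue over the torus. A residue with the same exponent but a single singular point can behave differently.

**Proposition 5.** *Let $K$ be regular with $\alpha\le1+4/D$, which includes the ReLU kernels above. On each grid with $N\ge2$, there is a residue with $|\Delta_k|^2\asymp k^{-1-\alpha}$, uniformly in $n$, for which the subgradient flow of a fixed weighted $L_1$ loss reaches $\theta_\star$ with $T=T_{\rm SL}$.*

The construction is in Appendix E.

## 4 Discussion

For a fixed kernel, tuning per-example losses, curricula and learning rates cannot in general close the gap to the speed limit. The remaining factor approaches $n$ in the worst case, and has order $\log n$ for critical Gaussian residues. In both cases MSE with a schedule is essentially the best available choice.

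The obstruction comes from treating examples separately. The loss $(r^{\mathsf T}G^{-1}r)^{1/2}$ couples them. It equals $|\theta-\theta_\star|$ on the span of the features, so its flow attains the limit on every problem. The Sobolev losses of [13] are a practical form of such coupling.

Our bounds do not cover momentum, adaptive preconditioning, Langevin noise or feature learning. Theorem 3 also requires $\alpha>1$, so it does not reach the value $\alpha=1$ observed in [1]. It would be interesting to know how much coupling between examples is needed to remove the logarithm.

## A Path length from the sign of the residue

This appendix proves Theorem 1. We identify $\theta$ with $f_\theta$. The weight norm then becomes the norm of the reproducing kernel Hilbert space,

$$
\|f\|^2=\sum_\xi|\hat f(\xi)|^2/\hat K(\xi).
$$

For $i\ge0$, let $v_i$ be the part of $v$ with frequencies $2^i\le\langle\xi\rangle<2^{i+1}$, and put $e_i(v)=2^{is}\|v_i\|_{L^2}$. By (K1), $\|v\|^2\asymp\sum_ie_i(v)^2$. Set

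$$
\sigma=\min\{1,\ (s-D/2)/2\}.
$$

The cube $tI$ is concentric with $I$ and $t$ times as wide.

### A.1 A square function estimate

Appendix C needs a slightly larger seminorm than $\beta_I$, namely

$$
\beta_I^*(v)=\ell^{-s}\inf_{P\in\mathcal P}\Big(\max_I|v-P|+\ell^\sigma[v-P]_{\sigma,I}\Big).
$$

Here $[\cdot]_{\sigma,I}$ is the $\sigma$-Hölder seminorm on $I$. The following is a form of Dorronsoro's estimate [9].

**Lemma 6.** *For every $j\ge2$,*

$$
\Big(\sum_{I\in\mathcal D_j}|I|\,\beta_I^*(v)^2\Big)^{1/2}\lesssim\sum_i2^{-\sigma|i-j|}e_i(v).
$$

*In particular, $\sum_I|I|\,\beta_I(v)^2\lesssim\|v\|^2$, where the sum runs over all generations.*

*Proof.* On a cube $Q$ of side $h$, the Sobolev embedding gives

$$
\max_Q|u|^2\lesssim h^{-D}\sum_{q\le D}h^{2q}\|\nabla^qu\|^2_{L^2(Q)}.
$$

Apply this to the derivatives of $v_i$ with $h=2^{-\max(i,j)}$, and sum over cubes. Since $\|\nabla^qv_i\|_{L^2}\lesssim2^{iq}\|v_i\|_{L^2}$, we obtain

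$$
\Big(\sum_{I\in\mathcal D_j}|I|\max_I|\nabla^qv_i|^2\Big)^{1/2}\lesssim2^{(i-j)_+D/2}\,2^{iq}\,\|v_i\|_{L^2}.
$$

For $i\le j$, Taylor's theorem gives $\beta_I^*(v_i)\lesssim\ell^{M-s}\max_I|\nabla^Mv_i|$. The contribution of $v_i$ is then $\lesssim2^{-(j-i)(M-s)}e_i(v)$.

For $i>j$, take $P=0$ to get

$$
\beta_I^*(v_i)\lesssim\ell^{-s}2^{(i-j)\sigma}\Big(\max_I|v_i|+2^{-i}\max_I|\nabla v_i|\Big).
$$

The contribution is then $\lesssim2^{-(i-j)(s-D/2-\sigma)}e_i(v)$.

Both decay exponents are at least $\sigma$, so the triangle inequality proves the first claim. Young's convolution inequality gives the second. ∎

### A.2 Cubes on which the residue has one sign

Fix a state $f$, and let $r=f-y$ on the whole torus. Call $I$ *clear* if $r$ has no zero on $3I$. Descendants of a clear cube are clear. Each clear cube lies in a unique maximal one, and the maximal clear cubes have total volume at most $1$.

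The next lemma is the only place in this appendix where we use the sign condition. On clear cubes, it replaces the sum of squares in Lemma 6 by a plain sum.

**Lemma 7.** *If $v=-\sum_\mu g_\mu K(\cdot-x_\mu)$ is admissible at $f$, then*

$$
\sum_{I\ \rm clear}|I|\,\beta_I(v)\lesssim\|v\|.
$$

*Proof.* It suffices to treat a finite family $\mathcal F$ of clear cubes. We bound its sum by $\sum_\mu g_\mu u(x_\mu)$ for a single function $u$ of bounded norm.

*Step 1: duality.* By Hahn–Banach, each $I\in\mathcal F$ carries a signed measure $\nu_I$ of total variation at most $1$ that annihilates $\mathcal P$ and satisfies $\int v\,d\nu_I=\ell^s\beta_I(v)$. Put

$$
h_I(x)=\ell^{D-s}\int K(x'-x)\,d\nu_I(x').
$$

Then $|I|\,\beta_I(v)=-\sum_\mu g_\mu h_I(x_\mu)$.

By (K1), the frequency pieces of $K$ satisfy $\|\nabla^qK_i\|_\infty\lesssim2^{i(D-2s+q)}$. Subtracting a Taylor polynomial from each piece with $2^i\ell\le1$ gives, for all $x$,

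$$
|h_I(x)|\lesssim\ell^{D-s}\sum_i2^{i(D-2s)}\min\{1,(2^i\ell)^M\}\lesssim\ell^s.\tag{11}
$$

Let $E=D+M-2s$, so that $E>D$. For $x\notin I$, Taylor's theorem and (K2) give

$$
|\nabla^qh_I(x)|\lesssim\ell^{s+E}\operatorname{dist}(x,I)^{-E-q},\qquad0\le q\le M.\tag{12}
$$

Write $\omega_I(x)=(1+\operatorname{dist}(x,I)/\ell)^{-E}$. Together, (11) and (12) imply $|h_I|\lesssim\ell^s\omega_I$. Since $E>D$, we also have

$$
\sum_{I\in\mathcal D_j}\omega_I\lesssim1,\qquad\int\omega_I\lesssim|I|.\tag{13}
$$

*Step 2: summing inside a maximal cube.* For a maximal clear cube $Q$ of side $\ell_Q$, put

$$
H_Q=\sum_{I\in\mathcal F,\ I\subset Q}h_I.
$$

We keep only the finitely many $Q$ that contain a member of $\mathcal F$. By (13), generation $j$ contributes $O(2^{-js})$ to $H_Q$. Hence $\|H_Q\|_\infty\le C_1\ell_Q^s$ for a constant $C_1$.

There are $2^{kD}$ cubes $k$ generations below $Q$, and $\sum_k2^{k(D-s-E)}$ converges. So (12) gives

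$$
|\nabla^qH_Q|\lesssim\ell_Q^{s-q}\,\omega_Q\quad\text{outside }2Q,\qquad 0\le q\le M.\tag{14}
$$

*Step 3: the sign condition.* Choose a smooth cutoff $0\le\chi_Q\le1$ that equals $1$ on $2Q$, is supported in $3Q$, and has $|\nabla^q\chi_Q|\lesssim\ell_Q^{-q}$. Let $\varsigma_Q$ be the sign of $r$ on $3Q$. By (1), $|g_\mu|=\varsigma_Qg_\mu$ whenever $x_\mu\in3Q$. Therefore

$$
-\sum_\mu g_\mu\,(\chi_QH_Q)(x_\mu)\le C_1\ell_Q^s\,\varsigma_Q\sum_\mu g_\mu\chi_Q(x_\mu).
$$

Define

$$
u_Q=C_1\ell_Q^s\,\varsigma_Q\chi_Q-(1-\chi_Q)H_Q,\qquad u=\sum_Qu_Q.
$$

The reproducing property now gives

$$
\sum_{I\in\mathcal F}|I|\,\beta_I(v)\le\sum_\mu g_\mu u(x_\mu)=-\langle v,u\rangle\le\|v\|\,\|u\|.
$$

*Step 4: the norm of $u$.* By (14), $|\nabla^qu_Q|\lesssim\ell_Q^{s-q}\omega_Q$ everywhere, for $q\le M$. Let $u^{(j)}$ be the sum of those $u_Q$ with $Q\in\mathcal D_j$, and let $V_j$ be the total volume of these cubes. By (13), $\int(\sum\omega_Q)^2\lesssim V_j$, where the sum is over the same cubes. Thus

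$$
\|\nabla^qu^{(j)}\|_{L^2}\lesssim2^{j(q-s)}V_j^{1/2}.
$$

Using $q=0$ for $i\le j$ and $q=M$ for $i>j$, we get $e_i(u^{(j)})\lesssim2^{-\sigma|i-j|}V_j^{1/2}$. Young's inequality yields $\|u\|^2\lesssim\sum_jV_j\le1$. ∎

### A.3 Porous cubes

Call $I\in\mathcal D_j$ *porous* if it contains a cube $J\in\mathcal D_{j+p}$ on which $r$ has no zero. The following packing argument is standard in geometric measure theory; see [14].

**Lemma 8.** *The cubes that are porous but not clear have total volume at most $(p+2)2^{D(p+2)}$.*

*Proof.* Let $I$ be such a cube, with $J$ as above. Divide $J$ into $4^D$ equal cubes and take an interior one, $J'$. Then $3J'\subset J$, so $J'$ is clear. Assign to $I$ the maximal clear cube $Q$ containing $J'$.

Since $I$ is not clear, $Q$ is a strict descendant of $I$, at most $p+2$ generations below it. Each $Q$ is therefore assigned to at most $p+2$ cubes, each of volume at most $2^{D(p+2)}|Q|$. Finally, $\sum_Q|Q|\le1$. ∎

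Apply Lemma 7 to the clear cubes. For the remaining porous cubes, apply Cauchy–Schwarz with Lemmas 6 and 8. For every admissible $v$, this gives

$$
\sum_{I\ \rm porous}|I|\,\beta_I(v)\le C_p\|v\|.\tag{15}
$$

### A.4 Proof of Theorem 1

For a finite $k$, define

$$
\Phi(f)=\sum_{j=2}^k\sum_{I\in\mathcal D_j}|I|\,\min\{\beta_I(f),b_I(y)\}.
$$

Suppose $\beta_I(f)<b_I(y)$, and let $P$ attain the minimum in $\beta_I(f)$. By the definition of $b_I$, some subcube $J\in\mathcal D_{j+p}$ satisfies $\min_J|y-P|>\max_I|f-P|$. Then $f-y$ has no zero on $J$, so $I$ is porous.

Under a step $v$, the minimum belonging to such a cube increases by at most $\beta_I(v)$. The other minima cannot increase. By (15), every admissible $v$ satisfies

$$
\Phi(f+v)-\Phi(f)\le C_p\|v\|.\tag{16}
$$

For a sequence of steps, we sum (16).

For a flow, $\Phi$ is Lipschitz by Lemma 6, so $\Phi(f_t)$ is absolutely continuous. At almost every $t$, we have $f_{t+h}=f_t+h\dot f_t+o(h)$, and $h\dot f_t$ is admissible for $h>0$. Hence $\frac{d}{dt}\Phi(f_t)\le C_p\|\dot f_t\|$ almost everywhere.

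Since $\Phi(0)=0$, both cases give $\Phi(f)\le C_p\,l_\gamma$. The constant does not depend on $k$, so we may let $k\to\infty$. ∎

## B Polynomial regression on clustered inputs

This appendix proves Theorem 2. Put $\epsilon=\eta/(5n^2)$, and index the coordinates by $0,\dots,n-1$. We may assume $l_\gamma<n$. Then $|\theta_j-1|\le2n$ along the whole path.

**Lemma 9.** *At a state on this path with $\theta_k<1-\eta$, every admissible $v$ satisfies $|v_j|\le4n\epsilon|v|$ for all coordinates $j>k$.*

*Proof.* The residue is $r(x)=\sum_j(\theta_j-1)x^j$. Since $\binom jk\le n^{j-k}$, for $|x|\le\epsilon$ we have

$$
\frac{|r^{(k)}(x)|}{k!}\ge\eta-2n\sum_{i\ge1}(n\epsilon)^i\ge\eta-4n^2\epsilon>0.
$$

By Rolle's theorem, $r$ has $d\le k$ zeros $z_1,\dots,z_d$ in $[-\epsilon,\epsilon]$, counted with multiplicity. Let $\pi_i(x)=\prod_{a\le i}(x-z_a)$, with $\pi_0=1$. The polynomial $r/\pi_d$ has no zero on the interval. By (1), the numbers $g_\mu\pi_d(x_\mu)$ are therefore all nonnegative or all nonpositive.

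We have $v_j=-\sum_\mu g_\mu x_\mu^j$. The absolute values of the coefficients of $\pi_i$ sum to at most $(1+\epsilon)^n\le2$. Hence

$$
\Big|\sum_\mu g_\mu\pi_i(x_\mu)\Big|\le2|v|\quad(i\le d),\qquad\sum_\mu|g_\mu\pi_d(x_\mu)|\le2|v|.
$$

Newton's interpolation formula reads

$$
x^j=\sum_{i<d}c_i\,\pi_i(x)+c_d(x)\,\pi_d(x).
$$

For $|x|\le\epsilon$, each $c_i$, including $c_d(x)$, is a divided difference of order $i$ of $t^j$ at points of $[-\epsilon,\epsilon]$. So $|c_i|\le\binom ji\epsilon^{j-i}\le(n\epsilon)^{j-i}$. Evaluating at $x_\mu$ and summing against $g_\mu$ gives

$$
|v_j|\le2|v|\sum_{i\le d}(n\epsilon)^{j-i}\le4n\epsilon|v|.\qquad∎
$$

Let $t_k$ be the first time, or the first iterate, at which $\theta_k\ge1-\eta$. Lemma 9 applies to all motion up to $t_k$. Until and including that moment, every coordinate $j>k$ satisfies $|\theta_j|\le4n\epsilon\,l_\gamma<\eta$.

It follows that $0<t_0<t_1<\dots<t_{n-1}$. In each of these $n$ successive intervals, one coordinate increases by at least $1-2\eta$. Thus $l_\gamma\ge(1-2\eta)n$.

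Every protocol with small enough error meets the endpoint condition, and $|\theta_\star|^2=n$. Hence $\mathcal I_\star\ge(1-2\eta)^2n$. Letting $\eta\to0$ and using (5) proves (7). ∎

## C Derivation of the power-law results

This appendix proves Theorem 3. Put $\tau=D(\delta-1-\alpha)/2$, so that $D\delta=2s+D+2\tau$. Choose $\delta_0$ so that $|\tau|\le\sigma/4$. All constants below are uniform in $\tau$ and $n$. By enlarging $C$, we may assume that $\Lambda$, and hence $m$, is large.

Define

$$
a_j=2^{-j\tau},\qquad A_1=\sum_{j=0}^ma_j,\qquad A_2=\Big(\sum_{j=0}^ma_j^2\Big)^{1/2}.
$$

Summing the geometric series gives

$$
A_1^2/A_2^2\asymp\Lambda,\qquad A_1\ge A_2\gtrsim\sqrt\Lambda.\tag{17}
$$

We take $\bar y=0$ until Section C.4.

### C.1 Fitting the data

Let $B_j(y)=\sum_{I\in\mathcal D_j}|I|\,b_I(y)$. Suppose that $f$ has error at most $\varepsilon$, and let $j\le m-p$. Using the optimal polynomial for $f$ in the definition of $b_I$ gives

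$$
b_I(y)\le\beta_I(f)+2^{js}\max_J\min_J|r|.
$$

Each half-open cube $J\in\mathcal D_{j+p}$ contains $n|J|$ grid points. Bound $\min_J|r|$ by the average of $|r_\mu|$ over these points, and bound the maximum over $J$ by a sum. This gives

$$
\sum_{I\in\mathcal D_j}|I|\max_J\min_J|r|\le2^{pD}\,\frac1n\sum_\mu|r_\mu|\le2^{pD}\varepsilon.
$$

For $2\le j_0\le k\le m-p$, Theorem 1 therefore implies

$$
l_\gamma\ge c\big(S_k(y)-C2^{ks}\varepsilon\big),\qquad S_k=\sum_{j=j_0}^kB_j,\tag{18}
$$

with constants depending on $p$.

### C.2 The residue is rough at every scale

**Lemma 10.** *There are $p_0$ and $C$, depending only on $D$ and $M$, such that for $p\ge p_0$,*

$$
\beta_I(y)\le2b_I(y)+C2^{-p\sigma}\beta_I^*(y).
$$

*Proof.* Rescale $I$ to the unit cube, and take $b>b_I(y)$ and $B>\beta_I^*(y)$. There are $P\in\mathcal P$ and points $z_J\in J$, one in each subcube, with $|(y-P)(z_J)|\le b$. There is also $P^*\in\mathcal P$ with $\max|y-P^*|+[y-P^*]_\sigma\le B$.

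The polynomial $R=P-P^*$ satisfies $|R(z_J)|\le b+B$. Since $\mathcal P$ is finite-dimensional, $\max|\nabla R|\le C\max|R|$. Therefore

$$
\max|R|\le b+B+C2^{-p}\max|R|,
$$

and $\max|R|\le2(b+B)$ for large $p$.

Now compare $y-P=(y-P^*)-R$ at a point $x\in J$ with its value at $z_J$. This gives

$$
|(y-P)(x)|\le b+C2^{-p\sigma}B+C2^{-p}(b+B),
$$

which proves the claim for large $p$. ∎

By (8), $\mathbb E\,e_i(y)^2\asymp a_i^2$. Since $s+\tau>D/2+\sigma$, the field is almost surely $\sigma$-Hölder continuous. Lemma 6 gives

$$
\mathbb E\sum_{I\in\mathcal D_j}|I|\,\beta_I^*(y)\lesssim a_j.\tag{19}
$$

For a lower bound, fix a smooth real $\psi$, supported in the unit cube, orthogonal to $\mathcal P$, and with $\|\psi\|_{L^1}=1$. Let $\psi_I$ be its copy on $I$ with the same $L^1$ norm. Then $\beta_I(y)\ge\ell^{-s}|\int y\,\psi_I|$.

The integral is a centered Gaussian variable with variance $\sum_\xi\hat\Gamma(\xi)|\hat\psi(\ell\xi)|^2$. The function $|\hat\psi|$ has a positive lower bound on some fixed ball. For $j\ge j_0$, with $j_0$ a large enough constant, that ball contains $\gtrsim\ell^{-D}$ points of $\ell\mathbb Z^D$. The variance is thus $\gtrsim\ell^{2s+2\tau}$, and $\mathbb E\,\beta_I(y)\gtrsim a_j$.

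Lemma 10 and (19) now give $2\,\mathbb EB_j\ge(c-C2^{-p\sigma})a_j$, with $c,C$ independent of $p$. Fix $p$ large enough that the bracket is positive. Then

$$
\mathbb ES_k\gtrsim\sum_{j=j_0}^ka_j,\qquad\text{and in particular}\qquad\mathbb ES_{m-p}\gtrsim A_1.\tag{20}
$$

### C.3 The interpolant

The grid frequencies are the integer points $\xi\in(-N/2,N/2]^D$. The eigenvalues of $G/n$ and the components of $y$ are

$$
\lambda_\xi=\sum_{z\in\mathbb Z^D}\hat K(\xi+Nz),\qquad\Delta_\xi=\sum_{z\in\mathbb Z^D}\hat y(\xi+Nz).
$$

Uniformly for $t$ in a compact subset of $(D,\infty)$,

$$
\sum_z\langle\xi+Nz\rangle^{-t}\asymp\langle\xi\rangle^{-t}.\tag{21}
$$

Hence $\lambda_\xi\asymp\langle\xi\rangle^{-2s}$. The Fourier coefficients of a stationary field are uncorrelated, so also $\mathbb E|\Delta_\xi|^2\asymp\langle\xi\rangle^{-D\delta}$.

Group the grid frequencies into the shells $2^j\le\langle\xi\rangle<2^{j+1}$, and put

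$$
|\theta_\star^{(j)}|^2=\sum_{\xi\text{ in shell }j}\frac{|\Delta_\xi|^2}{\lambda_\xi},\qquad U(y)=\sum_j|\theta_\star^{(j)}|.
$$

Only shells with $j\le m+O(1)$ occur. They satisfy $\mathbb E|\theta_\star^{(j)}|^2\lesssim a_j^2$, with a matching lower bound for $j\le m-2$. Eigenvalues within a shell are comparable, so (4) applies. We obtain

$$
l_\star\lesssim U,\qquad\mathbb EU\lesssim A_1,\qquad\mathbb E|\theta_\star|^2\asymp A_2^2.\tag{22}
$$

### C.4 Concentration

We use the Gaussian concentration inequality [15]. Let $\|u\|_\Gamma^2=\sum_\xi|\hat u(\xi)|^2/\hat\Gamma(\xi)$. If a measurable functional satisfies $|F(y+u)-F(y)|\le C\|u\|_\Gamma$ for all $y$ and $u$, then

$$
\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(2C^2)}.\tag{23}
$$

Since $D/2+\tau\ge1/4$, we have $\|u\|_{H^{s+1/4}}\lesssim\|u\|_\Gamma$. It therefore suffices to check that $S_k$, $U$ and $|\theta_\star|$ are Lipschitz for the $H^{s+1/4}$ norm, with bounded constants.

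The definitions give $|b_I(y+u)-b_I(y)|\le\beta_I(u)$. By Lemma 6,

$$
|S_k(y+u)-S_k(y)|\lesssim\sum_ie_i(u)\lesssim\|u\|_{H^{s+1/4}}.
$$

The quantities $U$ and $|\theta_\star|$ are seminorms of $y$, and $|\theta_\star|\le U$. Apply Cauchy–Schwarz to each $\Delta_\xi$, using (21) with $t=2s+1/2$. For a residue $u$, this gives $|\theta_\star^{(j)}|\lesssim2^{-j/4}\|u\|_{H^{s+1/4}}$. Hence $U(u)\lesssim\|u\|_{H^{s+1/4}}$.

So (23) holds for all three functionals. In particular $|\theta_\star|$ has bounded variance, and $\mathbb E|\theta_\star|\asymp A_2$ because $A_2$ is large. The same Lipschitz bounds show that adding $\bar y$ changes each functional by $O(1)$.

*Proof of (a).* Take $t$ in (23) to be a small multiple of $A_2$. By (17), (20) and (22), with probability at least $1-Ce^{-c\Lambda}$,

$$
S_{m-p}\gtrsim A_1,\qquad U\lesssim A_1,\qquad|\theta_\star|\asymp A_2.
$$

Letting $\varepsilon\to0$ in (18) and using (22) gives $l_\star\asymp A_1$. Therefore $\mathcal I_\star\asymp A_1^2/A_2^2\asymp\Lambda$.

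*Proof of (b).* Here $a_j=1$. Take $k=\min\{m-p,\lfloor\zeta Dm/s\rfloor\}$, so that $k\asymp\log n$ and $2^{ks}n^{-\zeta}\le1$. By (20), (22) and (23), with probability at least $1-Cn^{-c}$ we have $S_k\gtrsim\log n$ and $|\theta_\star|^2\lesssim\log n$. Then (18) gives $l_\gamma\gtrsim\log n$.

Along a flow,

$$
\frac{d}{dt}\,\frac12|\theta-\theta_\star|^2=-\sum_\mu g_\mu r_\mu\le0.
$$

Thus $l_{\rm geo}\le2|\theta_\star|$, and (2) gives $T/T_{\rm SL}\gtrsim\log n$. ∎

## D ReLU kernels on the torus

This appendix verifies the hypotheses behind Corollary 4. The corresponding decay rates on the sphere are due to Bietti and Bach [16].

The inner product of two inputs (10), as a function of their difference $x$, is

$$
\rho(x)=\frac12+\frac1{2D}\sum_{a=1}^D\cos2\pi x_a=\cos\vartheta(x),\qquad\vartheta\in[0,\pi/2].
$$

The output covariance and the NTK obey the following recursion [4, 16], starting from $\Gamma^{(1)}=K^{(1)}=\rho$:

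$$
\Gamma^{(L+1)}=\kappa_1(\Gamma^{(L)}),\qquad K^{(L+1)}=K^{(L)}\kappa_0(\Gamma^{(L)})+\Gamma^{(L+1)}.
$$

Here $\kappa_0(\cos t)=1-t/\pi$ and $\kappa_1(\cos t)=\cos t+(\sin t-t\cos t)/\pi$.

**Expansion in the angle.** The analytic function $1-\kappa_1(\cos t)$ is positive on $(0,\pi/2]$, and near $0$ it equals $\frac{t^2}{2}\big(1-\frac{2t}{3\pi}+O(t^2)\big)$. So the map

$$
t\ \mapsto\ \arccos\kappa_1(\cos t)=2\arcsin\sqrt{(1-\kappa_1(\cos t))/2}
$$

sends $[0,\pi/2]$ into itself, extends analytically to a neighborhood, and equals $t-t^2/(3\pi)+O(t^3)$. By induction, both kernels are analytic functions of $\vartheta$, with

$$
K^{(L)}=L-\frac{L(L-1)}{2\pi}\vartheta+O(\vartheta^2),\qquad\Gamma^{(L)}=1-\frac{\vartheta^2}2+\frac{L-1}{3\pi}\vartheta^3+O(\vartheta^4).
$$

For $L\ge2$, the first odd term has degree $d=1$ for $K^{(L)}$ and $d=3$ for $\Gamma^{(L)}$.

**Expansion in the input.** The angle $\vartheta$ is smooth away from $x=0$. Near $0$, its square is smooth and equals $2\pi^2|x|^2/D+O(|x|^4)$. Separating even and odd powers of $\vartheta$, we can write each kernel near $0$ as

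$$
(\text{smooth function})+c\,|x|^d+R(x),\qquad c\ne0,\qquad|\nabla^qR(x)|\le C_q|x|^{d+2-q}.
$$

For $d=1$, this gives (K2) with $2s=D+1$.

**Fourier coefficients.** For odd $d$, the Fourier transform of $|x|^d$ is, away from the origin, a nonzero multiple of $|\xi|^{-D-d}$. A smooth cutoff equal to $1$ near $0$ changes it by a rapidly decaying term.

Split the cut-off remainder into smooth pieces supported where $|x|\asymp2^{-i}$. After integration by parts, piece $i$ has transform $\lesssim2^{-i(D+d+2)}\min\{1,(2^i/|\xi|)^q\}$ for any $q$. These bounds sum to $O(|\xi|^{-D-d-2})$. The Fourier coefficients of each kernel are therefore asymptotic to a nonzero multiple of $|\xi|^{-D-d}$.

All these coefficients are positive. Indeed, $\kappa_0$ and $\kappa_1$ have power series with nonnegative coefficients, so each kernel is such a series in $\rho$. The series has infinitely many positive terms, since the kernel is not smooth at $0$. Each power $\rho^k$ has nonnegative Fourier coefficients, and its coefficient at $\xi$ is positive once $k\ge\|\xi\|_1$.

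We conclude that

$$
\hat K^{(L)}(\xi)\asymp\langle\xi\rangle^{-D-1},\qquad\hat\Gamma^{(L)}(\xi)\asymp\langle\xi\rangle^{-D-3}.
$$

For $D=2$, this gives $\alpha=3/2$ and $\delta=5/2$. Theorem 3(a), with $\bar y$ the label function, proves Corollary 4. ∎

## E A residue that saturates the speed limit

This appendix proves Proposition 5. Let $w=G^{-1}y$, and suppose first that $w_\mu y_\mu\ge0$ for every $\mu$. Along $\theta(t)=t\theta_\star$, for $0\le t\le1$, we have $r=-(1-t)y$ and $\dot\theta=\sum_\mu w_\mu\phi(x_\mu)$. The number $-w_\mu$ is a subgradient of $|w_\mu||r_\mu|$ with respect to $r_\mu$, also when $y_\mu=0$.

This path is therefore the subgradient flow of the convex loss $\sum_\mu|w_\mu||r_\mu|$. It is straight and has constant speed, so $T=T_{\rm SL}$.

It remains to construct such a residue. Let $\mathsf L$ be the nearest-neighbor Laplacian of the grid. Its eigenvalues are

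$$
\mathsf L_\xi=4N^2\sum_{a=1}^D\sin^2(\pi\xi_a/N)\asymp|\xi|^2.
$$

Put $\nu=(s-D/2)/2$, which lies in $(0,1]$ by assumption. The off-diagonal entries of $\mathsf L^\nu$ are nonpositive. For $\nu=1$ this is immediate. For $\nu<1$ it follows from

$$
\mathsf L^\nu=c_\nu\int_0^\infty(1-e^{-t\mathsf L})\,t^{-1-\nu}\,dt,\qquad c_\nu>0,
$$

because $e^{-t\mathsf L}$ has nonnegative entries.

Define $y$ on the grid by its components

$$
\Delta_\xi=\lambda_\xi\,\mathsf L_\xi^{\nu}\quad(\xi\ne0),\qquad\Delta_0=-\sum_{\xi\ne0}\Delta_\xi.
$$

For $\xi\ne0$, we have $\Delta_\xi\asymp\langle\xi\rangle^{-s-D/2}$. These terms are summable, so $|\Delta_0|\asymp1$. Hence $|\Delta_k|^2\asymp k^{-1-\alpha}$.

At the grid points,

$$
y(x)=\sum_{\xi\ne0}\Delta_\xi\big(\cos(2\pi\xi\cdot x)-1\big)\le0,\qquad w(x)=(\mathsf L^\nu)_{x,0}+\frac{\Delta_0}{n\lambda_0}.
$$

Thus $w(x)<0$ for $x\ne0$, while $y(0)=0$. The condition $w_\mu y_\mu\ge0$ holds at every input. ∎
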